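# How Much Symmetry Does Self-Predictive Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang et al. (2023) showed that self-predictive learning ascends a trace objective when the transition matrix is symmetric, and that the best representation is then a critical point of the dynamics. We determine how far this conclusion extends to chains that are only close to symmetric. Consider $k$ features and a doubly stochastic chain on $n$ states whose antisymmetric part has spectral norm $\delta$. We construct chains on which every critical point falls short of the best predictability by about $\frac2\pi\delta\ln(n/k)$, and we prove an upper bound with the same leading constant. Total failure becomes possible at the vanishing asymmetry $\delta=\pi/(2\ln(n/k))$. At that level almost perfectly predictable features exist, yet the critical points predict almost nothing beyond the constant function. Early stopping obeys a second law. With the best stopping time the shortfall can be $\frac2\pi\delta\ln\ln n$, and this is tight for one non-constant feature. Predicting in both time directions removes the dependence on $n$.

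## 1 Introduction

Self-predictive learning trains a representation to predict its own value at the next state. Tang et al. (2023) gave two reasons why this works. A fast predictor and a semi-gradient update conserve the feature covariance, which excludes trivial solutions. On symmetric chains, the same dynamics increases a trace objective that is maximized by the top eigenvectors.

Exact symmetry is rare, so it matters whether the second conclusion is stable. Their experiments on random non-symmetric chains with 20 states are encouraging, and their three-state failure example is far from symmetric. One might therefore hope that a small asymmetry has a small cost, whatever the number of states. We show that no such theorem holds, and we find the rates that replace it.

**The cost of asymmetry at equilibrium.** The worst-case shortfall of the best critical point is $\min\{1,\frac2\pi\delta\ln(n/k)\}$ to leading order (Section 3). In our example, every critical point maps the $n$ states to at most $k+2$ distinct vectors, although its covariance is the identity.

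**The cost of asymmetry under early stopping.** On a second family of chains, a randomly initialized run falls short by about $\min\{1,\frac2\pi\delta\ln\ln n\}$ at all times. For one non-constant feature we prove a matching guarantee (Section 4).

**Learning followed by forgetting.** Between the two thresholds, a single run can first learn an almost perfect feature and then lose it entirely.

## 2 Background

Let $P\in\mathbb R^{n\times n}$ be the transition matrix of a fixed policy, and write
$$S=\tfrac12(P+P^T),\qquad K=\tfrac12(P-P^T),\qquad u=n^{-1/2}(1,\dots,1)^T.$$
We use $\|\cdot\|$ for the Euclidean and spectral norms. For $\delta>0$, we call $P$ **$\delta$-symmetric** if it is doubly stochastic and $\|K\|\le\delta$. Throughout,
$$\kappa=2\delta/\pi .$$

### 2.1 Self-predictive learning

We keep the assumptions of Tang et al. The first state is uniform, and the representation $\Phi\in\mathbb R^{n\times k}$ is initialized with orthonormal columns. Writing $M$ for the optimal predictor, their dynamics is
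$$M_t=\Phi_t^TP\Phi_t,\qquad \dot\Phi_t=(P\Phi_t-\Phi_tM_t)M_t^T. \tag{1}$$
It preserves $\Phi^T\Phi=I$, and all representations below satisfy this constraint. A *critical point* is one at which $\dot\Phi=0$. The trace objective is
$$f(\Phi)=\|\Phi^TP\Phi\|_F^2=\|\Phi^TS\Phi\|_F^2+\|\Phi^TK\Phi\|_F^2. \tag{2}$$
For doubly stochastic $P$, the prediction loss under the optimal predictor equals $(k-f(\Phi))/n$. Thus $f$ measures the algorithm's own loss, with or without symmetry.

The constant feature $u$ contributes $1$ to $f$ on every chain. We therefore take $k\ge2$ and define the **predictability**
$$\rho(\Phi)=\sqrt{\frac{\max\{f(\Phi)-1,0\}}{k-1}}\in[0,1],\qquad \rho^*=\max_\Phi\rho(\Phi).$$
If $u$ lies in the span of $\Phi$, then $\rho^2$ is the fraction of the variance of the other features that the predictor explains.

## 3 Understanding critical points on nearly symmetric chains

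### 3.1 Collapse under vanishing asymmetry

Our chains consist of $k-1$ paths of $N$ states and a reservoir holding the remaining states. The parameters satisfy
$$N\ge2,\qquad n\ge 2kN,\qquad \kappa\ln N\le 1-5\delta. \tag{3}$$

**Theorem 1.** *Under (3), there is a $\delta$-symmetric $P$ with positive entries, real spectrum and $S\succ0$ such that:*

*(a) $\rho^*\ge1-3\delta$.*

*(b) Every critical point has $\rho(\Phi)\le1-\kappa\ln N$ and has at most $k+2$ distinct rows.*

*(c) If $k=2$ and $\Phi_0^Tu\neq0$, which holds for almost every initialization, then the span of $\Phi_t$ converges to the span of a critical point.*

Along a path, the chain jumps $j$ steps forward with probability about $\kappa/j$. These probabilities add up to about $\kappa\ln N$, so membership of a path is a predictable feature. Forward jumps form a nilpotent matrix, so the eigenvalues do not register this predictability. Hilbert's inequality bounds the asymmetry by $\kappa\pi/2=\delta$ for every $N$. Appendix A makes the chain doubly stochastic without creating new eigenvalues, and Appendix B contains the proofs.

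**Remarks on non-collapse.** Part (b) is consistent with the conservation of $\Phi^T\Phi$. Up to rotation, each non-constant feature at a critical point is essentially the indicator of a single state. The features stay orthonormal while almost all states merge into two groups.

### 3.2 A matching guarantee

**Theorem 2.** *Let $P$ be $\delta$-symmetric, $n\ge3k$ and $\ell=\ln(n/k)$. There is a critical point $\Phi$ with $k$ or $k+1$ columns such that*
$$\sqrt{\frac{f(\Phi)-1}{k-1}}\ \ge\ \rho^*-\kappa(\ell+\ln\ell)-7\delta .$$
*If $P$ has real spectrum, $k$ columns suffice.*

The extra column serves only to avoid splitting a pair of conjugate eigenvalues. Let $\Delta(n,k,\delta)$ be the supremum of $\rho^*-\max_{\Phi\text{ critical}}\rho(\Phi)$ over $\delta$-symmetric chains with real spectrum.

**Corollary 3.** *For $n\ge4k$ and $\delta\le1/9$,*
$$\min\{1,\kappa\ell\}-9\delta\ \le\ \Delta(n,k,\delta)\ \le\ \min\{1,\ \kappa\ell+\kappa\ln\ell+7\delta\}.$$
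*In particular, if $n/k\to\infty$ and $\delta=c/\ln(n/k)$ for a fixed $c>0$, then $\Delta\to\min\{1,2c/\pi\}$.*

So $c=\pi/2$ is the exact threshold for total failure, in which $\rho^*\to1$ while $\rho\to0$ at all critical points.

## 4 Understanding early stopping

A trajectory may pass through good representations even if all its critical points are poor. We now bound the whole trajectory, for every number of features.

We consider two random initializations. The *uniform* one is a uniformly random orthonormal $\Phi_0$. The *centered* one has first column $u$, and its other columns form a uniformly random orthonormal family in $u^\perp$.

**Theorem 4.** *Under (3), there is a $\delta$-symmetric $P$ with positive entries, $S\succ0$ and $\rho^*\ge1-3\delta$ that has the following property. For either initialization, with probability at least $1-k^220^N/n$,*
$$\sup_{t\ge0}\rho(\Phi_t)\le1-\kappa\ln N .$$

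Here the paths can only have length of order $\ln n$, because longer paths allow enough transient growth to amplify a random initial component. The next theorem shows that this obstacle is present in every chain with $S\succ0$.

**Theorem 5.** *Let $P$ be $\delta$-symmetric with $S\succ0$, and let $n\ge4$ and $k=2$. For the centered initialization, with probability at least $1-1/n$,*
$$\sup_{t\ge0}\rho(\Phi_t)\ge\rho^*-\kappa\ln\ln n-6\delta .$$

**Corollary 6.** *Let $n\ge e^{24}$, $2\le k\le n^{1/4}$ and $\delta\le1/9$. On some $\delta$-symmetric chain with $S\succ0$, for either initialization, with probability at least $1-n^{-1/4}$,*
$$\rho^*-\sup_{t\ge0}\rho(\Phi_t)\ \ge\ \min\{1,\kappa\ln\ln n\}-9\delta .$$
*In the setting of Theorem 5, this is optimal up to an additive $15\delta$.*

**Remarks on forgetting.** Take the chain of Theorem 1 with $k=2$, $\delta=\pi/(2\ln n)$ and the largest admissible $N$, and use the centered initialization. By Theorem 5, with high probability $\rho(\Phi_t)$ reaches $1-o(1)$. By Theorem 1, it then converges to a limit that is $o(1)$. The trace objective thus falls from nearly $2$, its largest possible value, to nearly the value $1$ of the constant feature alone. Meanwhile $\|P-P^T\|\to0$.

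## 5 Extensions of the analysis

**Target networks and learning rates.** A moving-average target equals the online representation at equilibrium. Adding one, or changing the step size, leaves the critical points unchanged, so Theorem 1(b) still applies.

**Diagonalizable chains.** The shortfall does not depend on a repeated eigenvalue. An arbitrarily small perturbation makes the eigenvalues distinct and positive while preserving (a) and the bound on $\rho$ in (b). See Appendix B.1.

**Backward prediction.** Suppose each sampled transition is reversed with probability $1/2$. The algorithm then runs on the symmetric chain $S$, where the theorem of Tang et al. applies. Its best critical point $\Phi_S$ maximizes the first term of (2), and the second term lies in $[0,k\delta^2]$. Hence, measured on the original chain,
$$\rho(\Phi_S)^2\ge(\rho^*)^2-2\delta^2$$
for every $n$. A single representation therefore has enough capacity on our examples, and the shortfall comes from predicting forward only.

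## 6 Prior Work

**Dynamics of self-predictive learning.** Khetarpal et al. (2024) extend Tang et al. to action-conditional prediction and retain symmetry. Senge (2026) reports the limit of (1) from almost every start on symmetric chains. The closest non-symmetric analysis is by Voelcker et al. (2024). For real diagonalizable chains with positive eigenvalues, they identify invariant subspaces as critical points and show that all but the top one are unstable. Our example shows that, within their class and near symmetry, even the top one can be nearly worthless. You et al. (2026) study the relation between invariance and predictive content in latent world models. We know of no earlier bounds for (1) that are sharp in the asymmetry and the number of states.

**Nearly Hermitian matrices.** Kahan (1973, 1975) discovered that a skew perturbation can move the eigenvalues of a Hermitian matrix by order $\ln n$ times its norm. Pokrzywa (1981) found the optimal factor, which is asymptotic to $\frac2\pi\ln n$. That phenomenon, its constant and the triangular matrix with entries $1/(j-i)$ are classical. Our contributions are the realization by Markov chains with no loss in the constant, the dependence on $n/k$, the statements about (1), and the $\ln\ln n$ law. Our use of Stahl's theorem imitates Zygmund's proof that the conjugate of a bounded function is exponentially integrable.

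**Non-reversible chains and one-sided access.** Mehta and Schulman (2020) built doubly stochastic matrices with a bottleneck and no nonzero nontrivial eigenvalue. Lemma 7 follows their idea of placing a nilpotent matrix in a well-chosen orthonormal basis of $u^\perp$, and adds a large reservoir. Trefethen and Embree (2005) survey transient growth of non-normal matrices. Halikias et al. (2026) study other limits of linear algebra without the transpose.

## 7 Conclusion

The symmetric theory of self-predictive learning tolerates an asymmetry of order $1/\ln(n/k)$ at equilibrium, and no more. Early stopping can raise this tolerance to at most order $1/\ln\ln n$.

Three questions remain open. For $k\ge3$, Theorem 1 constrains every possible limit but does not prove convergence. Theorem 5 covers only one non-constant feature. Finally, our examples are close to symmetric in spectral norm, and closeness in total variation may give better guarantees.

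# Appendices

## A Detailed construction of the chains

### A.1 An embedding that preserves spectrum and asymmetry

Let $m\le n/2$. Call $1,\dots,m$ the path states and call the others the reservoir. Set
$$\beta=\sqrt{1-m/n}>\tfrac12,\qquad a=\frac1{n(1+\beta)},\qquad a'=\frac1{n\beta}.$$
Let $p\in\mathbb R^n$ equal $a$ on the path states and $a'$ on the reservoir. Then $ma=1-\beta$ and $(n-m)a'=\beta$. Hence $p$ sums to $1$, and $\|p\|^2=(1-\beta)a+1/n=2a$.

For $i\le m$, let $b_i=\mathbf 1_i-p$, where $\mathbf 1_i$ is the indicator of state $i$. The two identities for $p$ show that $b_1,\dots,b_m$ are orthonormal and orthogonal to $u$. Put $V=[b_1\cdots b_m]$.

**Lemma 7.** *Let $B\in\mathbb R^{m\times m}$ be nonnegative, with all row and column sums at most $s<1$ and average row sum $\bar s\ge2s-1$. Then $uu^T+VBV^T$ is doubly stochastic with positive entries. Its entries within the reservoir are at least $1/n$.*

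*Proof.* Rows and columns sum to $1$ because $V^Tu=0$. Extend $B$ by zeros to size $n\times n$, and let $r_x,c_y$ be its row and column sums. The $(x,y)$ entry is
$$\tfrac1n+B_{xy}-r_xp_y-p_xc_y+m\bar s\,p_xp_y .$$
If both states are path states, this is at least
$$a\,[\,1+\beta-2s+(1-\beta)\bar s\,]\ge2a\beta(1-s)>0.$$
If exactly one is a path state, it is at least
$$a'[\,\beta-s+(1-\beta)\bar s\,]\ge a'(2\beta-1)(1-s)>0.$$
If neither is, it equals $1/n+m\bar s\,a'^2$. ∎

**Remark.** The total weight from the path states to the reservoir is $m\beta^2(1-\bar s)$. Take $m=\lfloor n/2\rfloor$ and let $B$ be $1-1/m$ times the nilpotent shift. Then all nontrivial eigenvalues vanish and the edge expansion is at most $2/m$. This matches, up to a constant, the lower bound $1/(35n)$ of Mehta and Schulman, whose construction gives $n^{-1/2}$. We do not use this fact below.

### A.2 The base chain

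Let $H\in\mathbb R^{N\times N}$ have entries $H_{ij}=1/(j-i)$ for $j>i$, and zero otherwise. Write $h_N=\sum_{j\le N}1/j$, so that $\ln N<h_N\le1+\ln N$. The row and column sums of $H$ are at most $h_N$, so $\|H\|\le h_N$. Its average row sum is $\frac1N\sum_{j<N}(N-j)/j=h_N-1$.

The matrix $H$ is Toeplitz with symbol
$$\sum_{j\ge1}\frac{e^{ij\theta}}j=-\ln|1-e^{i\theta}|+i\,\frac{\pi-\theta}2,\qquad0<\theta<2\pi .$$
For a complex unit vector $x$, the number $x^*Hx$ is the average of this symbol against a probability density. Therefore
$$\tfrac12(H+H^T)\succeq-(\ln2)I,\qquad \|\tfrac12(H-H^T)\|<\pi/2. \tag{4}$$

Assume (3), and define
$$m=(k-1)N,\qquad B=\kappa\,I_{k-1}\otimes H,\qquad\lambda=1-\kappa h_N-2\delta,$$
$$P_N=\lambda I+(1-\lambda)uu^T+VBV^T .$$
Note that $\kappa<\delta$, $\kappa\ln2<\delta/2$ and $\lambda\ge2\delta$. The chain $P_N$ has three properties.

**(P1)** It is doubly stochastic with positive entries, and its entries within the reservoir are at least $(1-\lambda)/n$. This is Lemma 7 applied to $B/(1-\lambda)$, with $s=\kappa h_N/(1-\lambda)$ and $\bar s=\kappa(h_N-1)/(1-\lambda)$.

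**(P2)** Its antisymmetric part has norm strictly less than $\delta$. On $u^\perp$, its symmetric part has spectrum in $[\frac32\delta,\,1-2\delta]$. Both claims follow from (4) and $\|H\|\le h_N$.

**(P3)** Let $\phi_i$ be $N^{-1/2}$ times the sum of the $b_j$ over the $i$-th path. Then $u,\phi_1,\dots,\phi_{k-1}$ are orthonormal, and
$$\phi_i^TP_N\phi_i=\lambda+\kappa(h_N-1)=1-2\delta-\kappa.$$
Since $f$ is at least the sum of the squared diagonal entries of $M$, this representation has $\rho>1-3\delta$.

## B Proof of theoretical results

### B.1 Proof of Theorem 1

Complete $b_1,\dots,b_m$ to an orthonormal basis $b_1,\dots,b_{n-1}$ of $u^\perp$, and set
$$P=P_N+\varepsilon\sum_{i=1}^{n-2}b_ib_{i+1}^T .$$
For small $\varepsilon>0$, properties (P1)–(P3) show that $P$ is $\delta$-symmetric with positive entries, that $S\succ0$, and that (a) holds. By (P2), the restriction of $2P_N-I$ to $u^\perp$ has norm at most $(1-3\delta)+2\delta$. So we may also assume
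$$\|(2P-I)|_{u^\perp}\|<1. \tag{5}$$
On $u^\perp$ we have $P=\lambda I+Q$. In the basis $(b_i)$, the matrix $Q$ is strictly upper triangular with positive superdiagonal. It is therefore similar to a single nilpotent Jordan block, and its invariant subspaces are the spans of $b_1,\dots,b_j$.

**Part (b).** Since $S\succ0$, the matrix $M$ is always invertible. At a critical point, (1) then gives $P\Phi=\Phi M$, so the span of $\Phi$ is invariant. As $\lambda\ne1$, this span is
$$\operatorname{span}(u,b_1,\dots,b_{k-1})\quad\text{or}\quad\operatorname{span}(b_1,\dots,b_k).$$
We have $k\le m$, and all these vectors are constant on $\{k+1,\dots,m\}$ and on the reservoir. Hence $\Phi$ has at most $k+2$ distinct rows.

The eigenvalues of $M$ all equal $\lambda$, except that one may equal $1$. Thus
$$f(\Phi)=\operatorname{tr}(M^2)+2\|\Phi^TK\Phi\|_F^2\le1+(k-1)\lambda^2+2k\delta^2. \tag{6}$$
This gives $\rho^2\le\lambda^2+4\delta^2$, so $\rho\le\lambda+2\delta=1-\kappa h_N<1-\kappa\ln N$.

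Inequality (6) uses only the spectrum, $S\succ0$ and $\|K\|\le\delta$. The final strict bound therefore survives adding $\sum_i\varepsilon_ib_ib_i^T$ with small distinct $\varepsilon_i$, as claimed in Section 5.

**Part (c).** We first show that the constant feature is learned exponentially fast. By (5), there is $\nu>0$ with
$$S-PP^T=\tfrac14\big(I-(2P-I)(2P-I)^T\big)\succeq\nu(I-uu^T).$$
Let $z=\Phi^Tu$, $\Pi=\Phi\Phi^T$ and $\xi=\Phi z=\Pi u$. From (1), $\dot z=M(z-M^Tz)$. Since $\|M^Tz\|\le\|P^T\xi\|$ and $u^T\xi=\|\xi\|^2=\|z\|^2$,
$$\tfrac12\tfrac{d}{dt}\|z\|^2=z^TMz-\|M^Tz\|^2\ge\xi^T(S-PP^T)\xi\ge\nu\|z\|^2(1-\|z\|^2).$$
Write $O_*$ for any term that decays exponentially in time. Because $z_0\ne0$, we get $\|u-\Pi u\|^2=1-\|z\|^2=O_*$. Consequently $\dot z=M\Phi^TP^T(I-\Pi)u=O_*$.

Next we isolate the second feature. Let $c\in\mathbb R^2$ be $z/\|z\|$ rotated by a right angle, and put $\psi=\Phi c$. Then $\psi$ is a unit vector in $u^\perp$, $\dot c=O_*$, and $\Pi=uu^T+\psi\psi^T+O_*$. With $\alpha=\psi^TP\psi$,
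$$\dot\psi=(I-\Pi)P\Pi P^T\psi+\Phi\dot c=\alpha(P\psi-\alpha\psi)+O_* .$$
The error term lies in $u^\perp$, because the other terms do.

Since $\lambda_{\min}(S)\le\alpha\le1$, the new time $\tau=\int_0^t\alpha$ is comparable to $t$. In this time,
$$\psi'=(Q+(\lambda-\alpha)I+\Xi)\psi,$$
where $\Xi=O_*$ is the error term multiplied by $\psi^T/\alpha$. The positive multiple $\chi=\exp(\int_0^\tau(\alpha-\lambda))\,\psi$ solves $\chi'=(Q+\Xi)\chi$.

We finish by variation of constants. The vector $\omega=e^{-\tau Q}\chi$ satisfies $\omega'=e^{-\tau Q}\Xi e^{\tau Q}\omega$. The coefficient is $O_*$, because $e^{\pm\tau Q}$ are polynomials in $\tau$. Hence $\ln\|\omega\|$ stays bounded, and $\omega=\omega_\infty+O_*$ with $\omega_\infty\ne0$. It follows that $\chi=e^{\tau Q}\omega_\infty+O_*$. The leading coefficient of this nonzero polynomial lies in $\ker Q=\operatorname{span}(b_1)$. So $\psi\to\pm b_1$ and $\Pi\to uu^T+b_1b_1^T$, which projects onto an invariant subspace. ∎

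### B.2 Proof of Theorem 2

We use the following result.

> **Stahl's theorem** (Stahl, 2013). For Hermitian matrices $X_1,X_2$, there is a finite positive measure $\mu$ on $[\lambda_{\min}(X_2),\lambda_{\max}(X_2)]$ such that $\operatorname{tr}e^{X_1+wX_2}=\int e^{ws}\,d\mu(s)$ for all $w\in\mathbb C$.

It is usually stated for $X_2\succeq0$ and $w\le0$. The form above follows by shifting $X_2$ and continuing analytically.

Put $q=k-1$, and let $P_0,S_0,K_0$ be the restrictions of $P,S,K$ to $u^\perp$. With singular values $\sigma_j$ in decreasing order, define the unitarily invariant norm
$$\|X\|_{(q)}=\Big(\frac1q\sum_{j\le q}\sigma_j(X)^2\Big)^{1/2}.$$
By (2), every $\Phi$ has $f(\Phi)\le1+q\|S_0\|_{(q)}^2+k\delta^2$. Therefore
$$\rho^*\le\|S_0\|_{(q)}+\sqrt2\,\delta. \tag{7}$$

Let $\lambda_1,\dots,\lambda_{n-1}$ be the eigenvalues of $P_0$ in decreasing order of modulus. Choose a unitary basis in which $P_0$ is triangular with this diagonal. In that basis, let $D=\operatorname{diag}(\operatorname{Re}\lambda_j)$ and $G=S_0-D$. Then $G$ is Hermitian, and $G+K_0=P_0-D$ has purely imaginary spectrum.

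For real $t$ with $|t|\delta<\pi/2$, apply Stahl's theorem with $X_1=tG$ and $X_2=-itK_0$. Evaluating at $w=i$ and $w=0$ gives
$$n\ \ge\ \operatorname{Re}\operatorname{tr}e^{t(G+K_0)}=\int\cos s\,d\mu(s)\ \ge\ \cos(t\delta)\operatorname{tr}e^{tG}.$$
Adding the inequalities for $t$ and $-t$, we obtain $j\,e^{t\sigma_j(G)}\le2n/\cos(t\delta)$ for $t>0$.

Choose $t=\ell/(\kappa(\ell+1))$, so that $\cos(t\delta)=\sin\frac{\pi}{2(\ell+1)}\ge\frac1{2\ell}$. Using $n/q\le2e^\ell$,
$$\sigma_j(G)\le\kappa(1+1/\ell)\big(\ell+\ln(8\ell)+\ln(q/j)\big).$$
Also $\frac1q\sum_{j\le q}\ln^2(q/j)\le\int_0^1\ln^2x\,dx=2$. Since $\ell\ge1$,
$$\|G\|_{(q)}\le\kappa(1+1/\ell)\big(\ell+\ln(8\ell)+\sqrt2\big)\le\kappa(\ell+\ln\ell+8).$$
With (7) and $8\kappa+\sqrt2\,\delta<7\delta$, this yields
$$\rho^*\le\|D\|_{(q)}+\kappa(\ell+\ln\ell)+7\delta .$$

Finally, order the real Schur form of $P_0$ by decreasing modulus. Its leading blocks give a real invariant subspace of dimension $q$ or $q+1$, and of dimension $q$ if the spectrum is real. Adjoin $u$ and take an orthonormal basis $\Phi$, which is a critical point. The squared Frobenius norm of $M$ is at least the sum of the squared moduli of its eigenvalues, so
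$$f(\Phi)\ge1+\sum_{j\le q}|\lambda_j|^2\ge1+q\|D\|_{(q)}^2.$$
Together with the previous display, this proves the theorem. ∎

### B.3 Proof of Theorem 4

Let $W=I-uu^T-VV^T$. This is the orthogonal projection onto the zero-sum vectors supported on the reservoir. Set
$$P=P_N+\delta W=\mu I+(1-\mu)uu^T+VAV^T,\qquad \mu=\lambda+\delta,\quad A=B-\delta I .$$
The added term lowers reservoir entries by at most $\delta/(n-m)\le2\delta/n<(1-\lambda)/n$. By (P1), $P$ is doubly stochastic with positive entries. The term $\delta W$ is symmetric, positive semidefinite, and vanishes on $u$ and the $\phi_i$. So (P2) and (P3) give $\delta$-symmetry, $S\succ0$ and $\rho^*\ge1-3\delta$.

Put $g=h_N+1$, so that $\|A\|\le\delta g$. We claim that $\mu\ge1/g$. If $\delta\ge1/(2g)$, this follows from $\mu\ge3\delta$. Otherwise $\mu\ge1-\delta g>1/2\ge1/g$.

**A contracting norm.** Let $Y=V^T\Phi$ and $z=\Phi^Tu$. Then
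$$M=\bar M+E,\qquad \bar M=\mu I+(1-\mu)zz^T,\qquad E=Y^TAY .$$
Let $\Omega=I_{k-1}\otimes\operatorname{diag}(1,2,\dots,2^{N-1})$, $X=\Omega Y$ and $x=\|X\|_F\ge\|Y\|_F$. The nuclear norm of $E$ satisfies $\|E\|_*\le\delta gx^2$. Moreover,
$$\|\Omega B\Omega^{-1}\|\le\kappa\sum_{j\ge1}\frac{2^{-j}}j=\kappa\ln2\le\frac\delta2 .$$
Hence $\tilde A=\Omega A\Omega^{-1}$ has symmetric part at most $-\frac\delta2I$, and $\|\tilde A\|\le\frac32\delta\le1$.

From (1), $\dot X=\tilde AXM^T-X(M-\mu I)M^T$. Expanding $M$,
$$\dot X=\tilde AX\bar M-X(\bar M-\mu I)\bar M+\big[\tilde AXE^T-X(\bar M-\mu I)E^T-XEM^T\big].$$
Take the Frobenius inner product with $X$, and use $\mu I\preceq\bar M\preceq I$ and $\|M\|\le1$.

- The first term gives $\langle X\bar M^{1/2},\tilde AX\bar M^{1/2}\rangle\le-\frac12\delta\mu x^2$.
- The second term gives at most $0$, because $(\bar M-\mu I)\bar M\succeq0$.
- The bracket gives at most $3\|E\|x^2$.

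Therefore
$$\tfrac12\tfrac d{dt}x^2\le\delta x^2\Big(-\frac1{2g}+3gx^2\Big).$$
So if $x^2\le1/(12g^2)$ at time $0$, the same bound holds at all times.

**The objective.** On this event $\|E\|_*\le\delta\mu/12$, and
$$f(\Phi_t)\le\|\bar M\|_F^2+2\|E\|_*+\|E\|_*^2\le1+(k-1)\mu^2+\delta\mu/4 .$$
Thus $\rho(\Phi_t)\le\mu+\delta=1-\kappa h_N<1-\kappa\ln N$ for all $t$.

**The probability.** For either initialization,
$$\mathbb E\,x_0^2\le\frac kn\|\Omega\|_F^2\le\frac{k^24^N}{3n}.$$
By Markov's inequality, the event fails with probability at most $4g^2k^24^N/n$. Since $4g^2\le5^N$ for $N\ge2$, this is at most $k^220^N/n$. ∎

### B.4 Proof of Theorem 5

We need a lower bound on transient growth that does not depend on the dimension. It comes from Carleman's formula (Boas, 1954, §1.2). Dropping the nonnegative sum over zeros from that formula gives the following statement.

> If $F$ is entire, $F(0)=1$ and $R>0$, then
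> $$\operatorname{Re}F'(0)\le\frac2{\pi R}\int_{-\pi/2}^{\pi/2}\ln|F(Re^{i\theta})|\cos\theta\,d\theta+\frac1\pi\int_0^R\Big(\frac1{y^2}-\frac1{R^2}\Big)\ln|F(iy)F(-iy)|\,dy .$$

**Lemma 8.** *Let $P_0=S_0+K_0$ be real, with $S_0$ symmetric, $K_0$ antisymmetric and $\|K_0\|\le\delta$. Let $R\ge1$ and $\nu=\lambda_{\max}(S_0)-\kappa\ln R-4\delta$. Then $\|e^{\tau P_0}\|>e^{R+\nu\tau}$ for some $\tau>0$.*

*Proof.* Suppose not. Put $A=(P_0-\nu I)/\delta$, so that $\|e^{xA}\|\le e^R$ for all $x\ge0$. Let $v$ be a real unit eigenvector of $S_0$ for its largest eigenvalue, and define $F(w)=v^Te^{wA}v$. Then $F(0)=1$ and $F'(0)=\frac2\pi\ln R+4$.

For real $y$, the Hermitian part of $iyA$ is $iyK_0/\delta$, so $\|e^{iyA}\|\le e^{|y|}$. Since $e^{(x+iy)A}=e^{xA}e^{iyA}$, we get $\ln|F|\le2R$ on the right semicircle of radius $R$.

On the imaginary axis, expand $e^{iyA}$ in its Dyson series around the unitary group $e^{iy(S_0-\nu I)/\delta}$. The term of order $j$ has norm at most $|y|^j/j!$. The first-order term contributes a multiple of $v^TK_0v=0$ to $F(iy)$, because $v$ is an eigenvector of $S_0$. Hence
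$$\ln|F(iy)|\le\ln(e^{|y|}-|y|)\le\min\{y^2,|y|\}.$$
Carleman's formula now gives
$$F'(0)\le\frac8\pi+\frac2\pi(1+\ln R)<\frac2\pi\ln R+4,$$
a contradiction. ∎

We now prove the theorem. Let $P_0,S_0$ be the restrictions of $P,S$ to $u^\perp$. From $\Phi_0=[u,\phi_0]$, the solution of (1) is $\Phi_t=[u,\phi_t]$, where
$$\phi_t=\frac{e^{\tau P_0}\phi_0}{\|e^{\tau P_0}\phi_0\|},\qquad \dot\tau=\phi_t^TP\phi_t=\rho(\Phi_t),\qquad\tau(0)=0.$$
Since $S\succ0$, the time $\tau$ runs over all of $[0,\infty)$. Also
$$\frac d{d\tau}\ln\|e^{\tau P_0}\phi_0\|=\rho(\Phi_t).$$

Apply Lemma 8 with $R=2\ln n$ to obtain a deterministic time $\tau_*$. Let $v_*$ be a top right singular vector of $e^{\tau_*P_0}$. For $n\ge4$, the density of $v_*^T\phi_0$ is at most $\sqrt{n/(2\pi)}$. So $|v_*^T\phi_0|\ge n^{-2}=e^{-R}$ with probability at least $1-1/n$.

On this event $\|e^{\tau_*P_0}\phi_0\|>e^{\nu\tau_*}$, so $\rho(\Phi_t)>\nu$ at some time. By (7) with $q=1$, we have $\lambda_{\max}(S_0)\ge\rho^*-\sqrt2\,\delta$. Therefore
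$$\nu\ge\rho^*-\kappa\ln\ln n-\kappa\ln2-(4+\sqrt2)\delta\ge\rho^*-\kappa\ln\ln n-6\delta,$$
as required. ∎

### B.5 Proof of Corollaries 3 and 6

Given $L\ge2$, let $N$ be the largest integer with $N\le L$ and $\kappa\ln N\le1-5\delta$. Since $\delta\le1/9$, we have $N\ge2$. The integer $2N$ violates one of the two constraints, so
$$\kappa\ln N\ge\min\{1-5\delta,\ \kappa\ln L\}-\kappa\ln2 .$$
Theorems 1 and 4 each give a shortfall of at least $\kappa\ln N-3\delta$.

For Corollary 3, take $L=n/(2k)$ in Theorem 1. The upper bound follows from Theorem 2 and $\rho^*\le1$.

For Corollary 6, take $L=\frac1{12}\ln n$ in Theorem 4. Then (3) holds, $20^N\le n^{1/4}$, and the failure probability is at most $n^{-1/4}$. Comparison with Theorem 5 gives the last assertion. ∎
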